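# On the Maximality of Fisher's Ancillary in the Nile Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher solved his model of the Nile problem by cutting the plane along hyperbolas. We ask whether this division can be refined, that is, whether his ancillary statistic is maximal. The classical criterion, conditional bounded completeness, fails on every hyperbola. We prove that the ancillary is nevertheless maximal, because the zeros of $\xi\mapsto K_{i\xi}(w)$ are rationally independent for all but countably many $w$. Maximality extends to the absolutely continuous exponential scale families whose natural parameters are powers of one parameter.

With more parameters the answer is reversed. When the hyperbolas are replaced by hyperboloids of dimension at least two, the ancillary has two refinements which together determine the sufficient statistic. Likewise, for normal samples with known generalized variance, the sample generalized variance is not a maximal ancillary in any dimension $p\ge2$.

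## 1. Introduction

Fisher [7] asked how to divide the land of an Egyptian village so that the yields of the lots keep prescribed proportions at every height of the flood. His own model [8] is a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from the density
$$
e^{-\theta x-y/\theta},\qquad x,y>0,\quad \theta>0. \tag{1}
$$
The minimal sufficient statistic is $(\overline X,\overline Y)$, and $\overline X\,\overline Y$ is ancillary. Thus lots bounded by hyperbolas solve the problem.

Kagan and Malinovsky [12] use this ancillary to rule out UMVUEs. They contrast ancillary statistics with first order ancillaries, whose expectation alone is constant, and they propose describing the ancillary functions of an incomplete sufficient statistic. This suggests a question about Fisher's solution itself:

*Can the hyperbolas be divided further, with the proportions still independent of the flood?*

An ancillary statistic $W$ is called *maximal* if every ancillary $\sigma$-algebra containing $\sigma(W)$ coincides with it up to null sets. If $W$ is not maximal, the argument for conditioning on $W$ applies once more inside the conditional model. Maximality does not assert uniqueness, since other ancillaries need not be comparable with $W$.

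Basu [2] showed that an ancillary is maximal if, together with a boundedly complete sufficient statistic, it determines the data. Mouchart and Rolin [14] showed that conditional completeness is enough. See Lehmann and Scholz [13] for a survey, and Hallin, Werker and Zhou [9] for recent work on maximal ancillarity. These criteria exclude a refinement by excluding all nonconstant bounded first order ancillaries of the conditional model. In model (1), such statistics form an infinite-dimensional space on every hyperbola, so the criteria say nothing. To our knowledge, maximality has not been decided for (1) or for the multiparameter models below.

We prove that Fisher's ancillary is maximal (Theorem 1) and extend this to a class of one-parameter families containing $N(\theta,c^2\theta^2)$ (Theorem 2).

Model (1) is also the case $d=1$ of the hyperboloid models of Barndorff-Nielsen [1] and Jensen [11]. The same Bessel zeros govern conditional incompleteness for every $d$, yet maximality fails for every $d\ge2$ (Theorem 3). It also fails for normal samples with known generalized variance (Theorem 4). The refinements come from a category argument, and we claim no regularity for them beyond measurability.

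## 2. Maximality and Conditional Location Families

Suppose that the observation is equivalent to a pair $(Z,W)$, where $Z$ is real and $W$ is ancillary. Suppose also that the parameter is $\eta\in\mathbb R$ and that, given $W=w$, the difference $Z-\eta$ has a density $f_w$ free of $\eta$.

Call a density $f$ *rigid* if every bounded measurable $g$ satisfying
$$
\int g(x+\eta)f(x)\,dx=\text{const},\qquad \eta\in\mathbb R, \tag{2}
$$
is equal almost everywhere to a continuous function.

**Lemma 1.** *If $f_w$ is rigid for almost all $w$, then $W$ is maximal.*

*Proof.* Let $A$ belong to an ancillary $\sigma$-algebra containing $\sigma(W)$, and let $A_w\subset\mathbb R$ be its sections. The probability of $A\cap\{W\in C\}$ is free of $\eta$ for each measurable $C$. Hence, for almost all $w$, the integral $\int \mathbf 1_{A_w}(x+\eta)f_w(x)\,dx$ has the same value for all rational $\eta$, and by continuity for all $\eta$.

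By rigidity, $A_w$ or its complement is Lebesgue null. So $A$ agrees up to a null set with an event in $\sigma(W)$. ∎

The next lemma is a form of Bohr's classical theorem on trigonometric series with independent frequencies [4].

**Lemma 2.** *Let $f$ have all moments finite, and suppose that the set $\Lambda$ of positive zeros of its characteristic function has no finite accumulation point. If $\Lambda$ is finite or linearly independent over $\mathbb Q$, then every bounded solution of (2) has almost everywhere the form*
$$
g(x)=c+\sum_{\xi\in\Lambda\cup(-\Lambda)}c_\xi e^{i\xi x},\qquad \sum|c_\xi|<\infty .
$$
*In particular, $f$ is rigid.*

*Proof.* We may take $g$ real and the constant in (2) zero. Then the tempered distribution $\widehat g$ is supported in $\Lambda\cup(-\Lambda)$. Convolving $g$ with a Schwartz function whose transform isolates one point $\xi$ of this set gives a polynomial times $e^{i\xi x}$. By boundedness the polynomial is a constant $c_\xi$. This settles the finite case.

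Otherwise take a Schwartz probability density $k$ whose transform is nonnegative and compactly supported. The convolution of $g$ with $Rk(R\,\cdot)$ is the real trigonometric polynomial $\sum c_\xi\widehat k(\xi/R)e^{i\xi x}$. By Kronecker's theorem its supremum is $\sum|c_\xi|\widehat k(\xi/R)$, which is therefore at most $\|g\|_\infty$. Let $R\to\infty$. ∎

Some condition on the zeros is needed, even for very regular densities.

**Example 1.** For a sample from $U(\theta-1,\theta+1)$ with range $W$, the midrange $M$ is conditionally uniform on an interval of length $2-W$. The fractional part of $M/(2-W)$ is therefore uniform and independent of $W$, so $W$ is not maximal. The device of fractional parts is Basu's [3].

**Example 2.** Let $X_1,X_2$ be a sample from the analytic log-concave density $1/(\pi\cosh(x-\theta))$. Given $W=X_2-X_1=w$, the density of $X_1-\theta$ is
$$
f_w(x)=\frac{\tanh(x+w)-\tanh x}{2w}.
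$$
The sum $\sum_{k\in\mathbb Z}f_w(x+kw)$ telescopes to $1/|w|$. Hence the fractional part of $X_1/W$ is uniform and independent of $W$, and again $W$ is not maximal.

## 3. Bessel Zeros and Fisher's Model

In model (1) put
$$
W=2n\sqrt{\overline X\,\overline Y},\qquad Z=\tfrac12\log(\overline Y/\overline X),\qquad \eta=\log\theta .
$$
The joint density of $(Z,W)$ is proportional to $w^{2n-1}e^{-w\cosh(z-\eta)}$. Thus
$$
f_w(x)=\frac{e^{-w\cosh x}}{2K_0(w)},\qquad \int e^{i\xi x}f_w(x)\,dx=\frac{K_{i\xi}(w)}{K_0(w)}, \tag{3}
$$
where $K$ is the modified Bessel function. Let $\Lambda(w)=\{\xi>0:K_{i\xi}(w)=0\}$. Each $\xi\in\Lambda(w)$ gives a bounded statistic $\cos\xi Z$ with conditional mean zero.

The study of these zeros goes back to Pólya [16]. Parts (a) and (b) below are standard (see Paris [15] for simplicity and asymptotics). Part (c) is the point of the lemma.

**Lemma 3.**

(a) *The zeros are simple. Each lies on a branch $\xi(w)\in\Lambda(w)$ which is real analytic and increasing on an interval with left endpoint $0$.*

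(b) *Given $\delta>0$ and a compact set $J\subset(0,\infty)$, there is $M$ such that $\Lambda(w)$ meets $(t,t+\delta)$ for all $t>M$ and $w\in J$.*

(c) *For all but countably many $w$, the set $\Lambda(w)$ is linearly independent over $\mathbb Q$.*

*Proof.* (a) The function $y(x,\xi)=K_{i\xi}(e^x)$ satisfies $y_{xx}=(e^{2x}-\xi^2)y$, so that $(y_\xi y_x-yy_{\xi x})_x=2\xi y^2$. Integrating from a zero to $+\infty$ gives
$$
-y_\xi y_x=2\xi\int_x^\infty y^2>0 .
$$
So the zero is simple and is locally an increasing analytic function of $w$. If $w$ decreases to $w_0>0$, the zero converges, and its limit is positive because $K_0(w_0)>0$. The branch therefore continues down to $0$.

(b) The power series for $K$ gives
$$
\xi K_{i\xi}(w)=\operatorname{Im}\bigl\{\Gamma(1+i\xi)e^{i\xi L}S(\xi,w)\bigr\},
$$
where
$$
L=\log\frac2w,\qquad S(\xi,w)=\sum_{m\ge0}\frac{(w^2/4)^m}{m!\,(1-i\xi)_m},\qquad |S-1|\le \frac{e^{w^2/4}-1}{|1-i\xi|}.
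$$
Wherever $|S-1|<1/2$, the zeros are the solutions of
$$
\Psi(\xi,w):=\xi L+\operatorname{Im}\log\Gamma(1+i\xi)+\arg S(\xi,w)\in\pi\mathbb Z. \tag{4}
$$
As $\xi\to\infty$, the derivative of the middle term tends to infinity, while $\arg S\to0$ uniformly on $J$. This proves (b).

(c) Follow a branch as $w\to0$. It stays bounded, and by continuity $\Psi$ has a constant value $\pi k$ along it. For bounded $\xi$, both $\arg S$ and its $\xi$-derivative are $O(w^2)$. Hence $\Psi_\xi=L+O(1)$, while $\Psi(0,w)=0$. It follows that $k\ge1$, that the branch tends to $0$, and that distinct branches have distinct values of $k$. Denote the branch by $\xi_k$.

With $\gamma_0$ denoting Euler's constant,
$$
\operatorname{Im}\log\Gamma(1+i\xi)=-\gamma_0\xi+B(\xi),\qquad B(\xi)=\sum_{j\ge1}(-1)^{j+1}\frac{\zeta(2j+1)}{2j+1}\xi^{2j+1}.
$$
Put $\varepsilon=1/(L-\gamma_0)$. Then (4) becomes
$$
\xi_k+\varepsilon B(\xi_k)=\pi k\varepsilon+O(e^{-2/\varepsilon}).
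$$
Let $\Xi(u,\varepsilon)$ be the solution of $\Xi+\varepsilon B(\Xi)=u$ that is analytic near the origin. It is odd in $u$, and
$$
\Xi(u,\varepsilon)=u-\varepsilon B(u)+O(\varepsilon^2),\qquad \xi_k=\Xi(\pi k\varepsilon,\varepsilon)+O(e^{-2/\varepsilon}).
$$

Suppose that a finite sum $\sum m_k\xi_k(w)$ vanishes identically for small $w$. Then all Taylor coefficients of $\sum m_k\Xi(\pi k\varepsilon,\varepsilon)$ vanish. In $\Xi(\pi k\varepsilon,\varepsilon)$ the coefficient of $\varepsilon$ is $\pi k$. For $j\ge1$, the coefficient of $\varepsilon^{2j+2}$ is an odd polynomial in $k$ of degree exactly $2j+1$, because $\zeta(2j+1)\ne0$. By induction,
$$
\sum_k m_kk^{2j+1}=0,\qquad j=0,1,2,\dots
$$
Letting $j\to\infty$ shows that all $m_k$ are zero.

Thus each nontrivial integer combination of branches is a nonzero analytic function on their common interval, and so has countably many zeros. There are only countably many such combinations. ∎

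**Theorem 1.** *In model (1), for every $n\ge1$, the statistic $\overline X\,\overline Y$ is a maximal ancillary within $\sigma(\overline X,\overline Y)$. Together with the ratios $R=(X_i/\overline X,\,Y_i/\overline Y)_{i\le n}$, it is a maximal ancillary for the whole sample.*

*Proof.* The distribution of $W$ has no atoms. By (3) and Lemmas 2 and 3(c), $f_w$ is rigid for almost all $w$, so Lemma 1 gives the first assertion.

The vector $R$ is ancillary and independent of $(\overline X,\overline Y)$. Hence $f_w$ is also the conditional density of $Z-\eta$ given $(W,R)$. Since $(Z,W,R)$ determines the sample, Lemma 1 applies again. ∎

## 4. Other Families with One Parameter

Let $T=(T_1,\dots,T_s)$ have Lebesgue density
$$
\theta^\nu h(t)\exp\Bigl(-\sum_{j=1}^s\theta^{\lambda_j}t_j\Bigr),\qquad\theta>0, \tag{5}
$$
where the $\lambda_j$ are distinct nonzero real numbers. Assume that
$$
h(c^{\lambda_1}t_1,\dots,c^{\lambda_s}t_s)=c^{\nu-\sum\lambda_j}h(t),\qquad c>0, \tag{6}
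$$
so that the law of $(\theta^{\lambda_j}T_j)_{j\le s}$ is free of $\theta$. Put
$$
Z=\lambda_1^{-1}\log|T_1|,\qquad W=(e^{-\lambda_jZ}T_j)_{j\le s},\qquad \eta=-\log\theta .
$$
A change of variables puts us in the setting of Section 2, with
$$
f_w\propto e^{\ell},\qquad \ell(x)=\nu x-\sum_j w_je^{\lambda_jx}.
$$
Almost surely all $w_j$ are nonzero and $e^\ell$ is integrable. After multiplying $x$ by a nonzero constant and rescaling $\nu$ accordingly, we can write
$$
\ell(x)=\nu x-ae^x-be^{-x}-\psi(x),\qquad a>0,\ b\ge0,
$$
where $\psi$ collects the terms with exponents in $(-1,1)$. If $\psi\neq0$, let $\gamma$ be the largest modulus of its exponents. Let $c_\pm$ be the coefficients of $e^{\pm\gamma x}$ in $\psi$, one of which may be zero.

**Lemma 4.** *The Fourier transform of $e^\ell$ has finitely many real zeros in each of the following cases:*

(i) $b=0$;

(ii) $b>0$, $\psi\ne0$ and $c_+a^{-\gamma}\ne c_-b^{-\gamma}$;

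(iii) $b>0$, $\psi=0$ and $\nu\ne0$.

The proof is a saddle point computation, given in the Appendix.

**Theorem 2.** *In every family satisfying (5) and (6), $W$ is a maximal ancillary within $\sigma(T)$. Unless $s=2$, $\lambda_1=-\lambda_2$ and $\nu=0$, the bounded first order ancillaries of almost every conditional family form a finite-dimensional space.*

*Proof.* The quantities $c_+a^{-\gamma}$ and $c_-b^{-\gamma}$ do not change if they are computed from $T$ in place of $W$. Their equality confines $T$ to a Lebesgue null set. So outside the exceptional case Lemma 4 applies almost surely, and Lemmas 1 and 2 give both assertions.

In the exceptional case, $f_w$ is an affine image of the density (3) with index $2\sqrt{T_1T_2}$. This index has an atomless distribution, so the proof of Theorem 1 applies. ∎

As before, an ancillary independent of $T$ may be adjoined to $W$.

**Example 3.** A sample of size $n\ge2$ from $N(\theta,c^2\theta^2)$, with $\theta>0$ and $c$ known, has exponents $(-2,-1)$. Hence the ratio of the sample mean to the sample standard deviation, the other ancillary used in [12], is maximal within the minimal sufficient $\sigma$-algebra.

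**Example 4.** Let the $T_j$ be independent gamma variables with known shapes and rates $e^{\beta\lambda_j}$. In this log-linear regression through the origin, the vector of logarithmic residuals is a maximal ancillary.

## 5. The Nile Problem with Several Parameters

Write $[x,y]=x_0y_0-x_1y_1-\dots-x_dy_d$, and let
$$
\mathbb H^d=\{u\in\mathbb R^{d+1}:[u,u]=1,\ u_0>0\}
$$
be hyperbolic space, with volume element $du$. Let $T=WU$, where $W>0$ has an arbitrary law free of the parameter $\theta\in\mathbb H^d$, and $U\in\mathbb H^d$ has conditional density
$$
C(w)e^{-w[\theta,u]}\qquad\text{given }W=w. \tag{7}
$$
For $d=1$ this is (3). For general $d$ it covers the sum of a sample from the hyperboloid distribution with known concentration, where $W$ is proportional to the resultant length [11].

### A criterion for refinement

Let $\{P_\theta\}$ be mutually absolutely continuous laws on a locally compact separable metric space $\Omega$, and let $W$ be ancillary. Denote by $\mathcal N$ the space of bounded continuous complex functions $g$ with $E_\theta(g\mid W)=0$ almost surely for every $\theta$.

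For a continuous map $r:\Omega\to\mathbb R/2\pi\mathbb Z$, let $\mathcal D$ consist of the bounded continuous functions $a$ such that
$$
\inf_{g\in\mathcal N}\|ae^{iNr}-g\|_\infty\to0\qquad\text{as the integer }N\to\infty .
$$
This is a linear space, closed under uniform limits. We impose two conditions.

*Condition 1.* The distribution of $r$ is absolutely continuous.

*Condition 2.* $\mathcal D$ contains every continuous function of compact support.

**Lemma 5.** *Under Conditions 1 and 2 there are statistics $V_1,V_2$ such that, for every $\theta$, each is uniform on $(0,1)$ and independent of $W$, and the observation is almost surely a function of $(V_1,V_2)$.*

The use of continuity points in the proof is borrowed from the Baire category method for differential inclusions; see De Lellis and Székelyhidi [5] and their references. For finitely many distributions, the removal of randomization goes back to Dvoretzky, Wald and Wolfowitz [6].

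*Proof.* Fix one law $P$ of the family. Consider finite words $I$ in the alphabet $\{-1,1\}^2$. A word of length $m$ is a pair $(I^1,I^2)$ of sequences of $m$ signs.

A *rule* is a family $q=(q_I)$ of $[0,1]$-valued elements of $L^2(P)$ with $q_\emptyset=1$ and $q_I=\sum_eq_{Ie}$, the sum being over the four letters. It describes a randomized choice of two infinite sign sequences. With the product of the weak topologies, the rules form a compact metrizable space.

A rule is *fair* if
$$
E_\theta\Bigl(\sum_{|I|=m,\ I^i=v}q_I\Bigm|W\Bigr)=2^{-m}
$$
for all $\theta$, $m$, $v\in\{-1,1\}^m$ and $i=1,2$. Fairness is a closed condition, because the $q_I$ are uniformly bounded and $dP_\theta/dP\in L^1(P)$.

A fair rule is *regular at level $m$* if the $q_I$ with $|I|=m$ are continuous and bounded away from zero, and $q_{Ie}=q_I/4$ whenever $|I|\ge m$. It is then regular at all higher levels. The rule $q_I=4^{-|I|}$ is an example. Let $\mathcal K$ be the closure of the set of regular rules.

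*Step 1: a generic rule in $\mathcal K$ is nonrandomized.* The functional $Q_I(q)=\int q_I^2\,dP$ is lower semicontinuous, so its continuity points are residual in $\mathcal K$. Let $q^*$ be such a point. Let $\chi$ be continuous with compact support and $0\le\chi\le1$.

For $q$ regular at a level $m\ge|I|$, and for $|J|=m$, set
$$
a_J=\tfrac12\chi\,q_J\bigl(\mathbf 1\{J\text{ extends }I\}-q_I\bigr).
$$
Then $\sum_Ja_J=0$ and $|a_J|\le q_J/2$. By Condition 2 there are real $g_{J,N}\in\mathcal N$ with $\|g_{J,N}-a_J\cos Nr\|_\infty\to0$. Replacing one of them by minus the sum of the others, we may assume $\sum_Jg_{J,N}=0$.

For large $N$, the functions $q_J+g_{J,N}$ define a rule $q^N$ regular at level $m$. Condition 1 and the Riemann–Lebesgue lemma give
$$
q^N\to q,\qquad Q_I(q^N)\to Q_I(q)+\tfrac18\int\chi^2q_I^2(1-q_I)^2\,dP .
$$
Now let $q\to q^*$ through regular rules. Since $Q_I(q)\to Q_I(q^*)$, the functions $q_I$ converge to $q_I^*$ in norm. Choosing $N$ large enough for each $q$, we obtain rules tending to $q^*$ along which $Q_I$ tends to
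$$
Q_I(q^*)+\tfrac18\int\chi^2(q^*_I)^2(1-q^*_I)^2\,dP .
$$
By continuity at $q^*$, the integral vanishes. As $\chi$ is arbitrary, $q_I^*$ is an indicator.

*Step 2: a generic rule encodes the observation.* Put $D_m(q)=\sum_{|I|=m}I^1_mI^2_m\,q_I$, the mean product of the two $m$th signs. For a Borel set $A$ and $\varepsilon>0$, consider the open set
$$
\mathcal G(A,\varepsilon)=\Bigl\{q\in\mathcal K:\int(2\mathbf 1_A-1)D_m(q)\,dP>1-\varepsilon\text{ for some }m\Bigr\}.
$$
Choose a continuous real $b$ with $\|b\|_\infty<1$ and $\int(2\mathbf 1_A-1)b\,dP>1-\varepsilon$. Given $q$ regular at level $m$, keep it up to that level and set
$$
q'_{Ie}=q_I\,\frac{1+e^1e^2b}{4},\qquad |I|=m .
$$
Summing over either new sign gives $q_I/2$. So this defines a fair rule, regular at level $m+1$, and $D_{m+1}(q')=b$. Since $m$ can be arbitrarily large, $\mathcal G(A,\varepsilon)$ is dense.

*Step 3.* By Baire's theorem some nonrandomized $q\in\mathcal K$ lies in $\mathcal G(A,1/k)$ for all $k\ge1$ and all $A$ in a countable base of $\Omega$. It assigns two sign sequences to almost every observation. Read them as the binary expansions of $V_1$ and $V_2$.

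Fairness says that each $V_i$ is uniform and independent of $W$. Each $D_m(q)$ is now a function of $(V_1,V_2)$, and for $A$ in the base, $2\mathbf 1_A-1$ is an $L^1(P)$-limit of such functions. So $(V_1,V_2)$ generates the Borel $\sigma$-algebra up to null sets. ∎

### Hyperboloids

We use the following facts on spherical functions (Helgason [10], Chapter IV). On $\mathbb H^m$, let $\phi_\tau(\cdot\,;y_0)$ be the solution of
$$
\Delta\phi=-\bigl(\tau^2+(m-1)^2/4\bigr)\phi
$$
that is radial about $y_0$ and equals $1$ there.

* It is entire in $\tau$, and $|\phi_\tau|\le1$ when $|\operatorname{Im}\tau|\le(m-1)/2$.
* Every smooth compactly supported function radial about $y_0$ equals $\int_0^\infty\phi_\tau(\cdot\,;y_0)\beta(\tau)\,d\tau$ for a continuous integrable $\beta$. For $m=1$ this is Fourier cosine inversion.

Linear combinations of smooth radial bumps approximate every continuous compactly supported function uniformly. The same is therefore true of linear combinations of the functions
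$$
e(y)=\int_0^M\phi_\tau(y;y_0)\beta(\tau)\,d\tau,\qquad M<\infty,\quad \beta\text{ continuous},\quad y_0\in\mathbb H^m. \tag{8}
$$

Put $\rho=(d-1)/2$. Every bounded solution of $\Delta f=-(\rho^2+\xi^2)f$ on $\mathbb H^d$ satisfies
$$
\int f(u)e^{-w[\theta,u]}\,du=2(2\pi/w)^\rho K_{i\xi}(w)f(\theta). \tag{9}
$$
Indeed, averaging a solution over rotations about $\theta$ gives $f(\theta)\phi_\xi(\cdot\,;\theta)$, so the multiplier can be computed on any one solution. Use half-space coordinates $(x,t)$ with $\theta=(0,1)$, and take $f=t^{\rho+i\xi}$. There $[\theta,u]=(|x|^2+t^2+1)/(2t)$ and $du=t^{-d}\,dx\,dt$. Integrating first in $x$ gives (9).

**Theorem 3.** *In model (7) with $d\ge2$, the ancillary $W$ is not maximal. There are functions $V_1,V_2$ of $T$, each uniform on $(0,1)$ and independent of $W$ for every $\theta$, such that $T$ is almost surely a function of $(V_1,V_2)$.*

*Proof.* Take $\Omega=(0,\infty)\times\mathbb H^d$. Write $u=(y\cosh r,\sinh r)$ with $y\in\mathbb H^{d-1}$ and $r\in\mathbb R$. Then $r$ modulo $2\pi$ satisfies Condition 1, and
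$$
\Delta=\partial_r^2+2\rho\tanh r\,\partial_r+(\cosh r)^{-2}\Delta_y .
$$
The function $(\cosh r)^{-\rho}v(r)\phi_\tau(y;y_0)$ has eigenvalue $-(\rho^2+\xi^2)$ provided that
$$
v''+\xi^2v=\frac{\kappa_\tau}{\cosh^2r}\,v,\qquad \kappa_\tau=\tau^2+\frac{(d-2)^2}4+\rho-\rho^2 .
$$
Let $v_{\xi,\tau}$ be the solution defined by
$$
v(r)=e^{i\xi r}+\frac{\kappa_\tau}{\xi}\int_0^r\frac{\sin\xi(r-t)}{\cosh^2t}\,v(t)\,dt .
$$
Gronwall's inequality gives $|v_{\xi,\tau}(r)-e^{i\xi r}|\le e^{|\kappa_\tau|/\xi}-1$ on the whole line. For $e$ as in (8) with $m=d-1$, set
$$
F_\xi(u)=(\cosh r)^{-\rho}\int_0^Mv_{\xi,\tau}(r)\phi_\tau(y;y_0)\beta(\tau)\,d\tau .
$$
This is a bounded eigenfunction, jointly continuous in $(\xi,u)$. Uniformly in $u$,
$$
F_\xi(u)=(\cosh r)^{-\rho}e^{i\xi r}e(y)+O(1/\xi). \tag{10}
$$

Fix a real $t$, a number $\delta>0$, and a continuous function $\chi(w)$ of compact support. By Lemma 3(a,b), for large $N$ the support of $\chi$ is covered by finitely many open sets, each carrying a continuous function
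$$
\xi^{(j)}(w)\in\Lambda(w)\cap(N+t,\,N+t+\delta).
$$
With a subordinate partition of unity $(\chi_j)$, put
$$
g(w,u)=\chi(w)\sum_j\chi_j(w)F_{\xi^{(j)}(w)}(u).
$$
By (9), $g\in\mathcal N$. Since $d\ge2$, we have $\rho>0$, and so $|r|(\cosh r)^{-\rho}$ is bounded. Changing the frequency in (10) by at most $\delta$ therefore changes the main term by $O(\delta)$ uniformly. Hence
$$
\bigl\|g-\chi(w)(\cosh r)^{-\rho}e^{itr}e(y)\,e^{iNr}\bigr\|_\infty\le C(\delta+1/N),
$$
with $C$ independent of $\delta$ and $N$. Thus $\chi(w)(\cosh r)^{-\rho}e^{itr}e(y)\in\mathcal D$.

The functions $(\cosh r)^{-\rho}e^{itr}$, $t\in\mathbb R$, span a dense subspace of $C_0(\mathbb R)$, by the uniqueness theorem for Fourier transforms of measures. Together with the approximation property of (8) and the Stone–Weierstrass theorem, this gives Condition 2. Apply Lemma 5. ∎

Both $(W,V_1)$ and $(W,V_2)$ are ancillary, but no ancillary $\sigma$-algebra contains both. So for $d\ge2$, conditioning on $W$ leaves two further, incompatible ways of conditioning.

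## 6. An Application to Normal Samples

Let $X_1,\dots,X_n$ be a sample from $N_p(0,\Sigma)$, with $n\ge p$ and known generalized variance, say $\det\Sigma=1$. The matrix $S=\sum X_iX_i^{\mathsf T}$ is sufficient, and $\det S$ is ancillary. If $p=2$ and $\Sigma$ is also required to be diagonal, the conditional families are those of Fisher's model, and $S_{11}S_{22}$ is maximal within $\sigma(S_{11},S_{22})$ by Theorem 2. Unknown correlations change the answer.

**Theorem 4.** *Let $n\ge p\ge2$. There is a function $V$ of $S$ which is uniform on $(0,1)$ and independent of $\det S$ under every $\Sigma$ with $\det\Sigma=1$. Thus $\det S$ is not a maximal ancillary within $\sigma(S)$.*

*Proof.* Identify $t\in\mathbb R^3$ with the matrix
$$
\begin{pmatrix}t_0+t_1&t_2\\ t_2&t_0-t_1\end{pmatrix}.
$$
Then $\det t=[t,t]$, and $\frac12\operatorname{tr}(\theta^{-1}t)=[\theta,t]$ for $\theta\in\mathbb H^2$. So the case $p=2$ is Theorem 3 with $d=2$.

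*Reduction for $p\ge3$.* Put $W=\det S$. For $j\le p-2$, let $D_j$ be the ratio of the leading principal minors of $S$ of orders $j$ and $j-1$. Let $S'$ be the $2\times2$ Schur complement of the leading block of order $p-2$. Define $\delta_j$ and $\Sigma'$ from $\Sigma$ in the same way. By the Bartlett decomposition, the variables $D_j/\delta_j\sim\chi^2_{n-j+1}$ and the Wishart matrix $S'\sim W_2(n-p+2,\Sigma')$ are independent. Set
$$
U=\frac{S'}{\sqrt{\det S'}},\qquad \theta=\frac{\Sigma'}{\sqrt{\det\Sigma'}},\qquad Z=\sqrt{\frac{\det S'}{\det\Sigma'}},\qquad r=\sum_{j=1}^{p-2}(-1)^j\log D_j .
$$
The density of $(Z,U)$ is proportional to $z^{n-p+1}e^{-z[\theta,u]}$, and $W=Z^2\prod_j(D_j/\delta_j)$.

We apply Lemma 5 to the observation $(W,U,r\bmod2\pi)$. Condition 1 is clear, and it remains to prove Condition 2.

*Conditional expectations.* Put $b=(n-p)/2+3/4$ and $c_j=(p-j)/2-1/4\ge3/4$, and let
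$$
R_N(s)=\prod_{j=1}^{p-2}\frac{\Gamma(s+c_j+(-1)^jiN)}{\Gamma(c_j+(-1)^jiN)} .
$$
Write $\phi_\xi=\phi_\xi(\cdot\,;y_0)$ on $\mathbb H^2$, with $\xi$ complex and $|\xi|\le1/4$. We use (9) and the formula
$$
\int_0^\infty z^{2s-1}K_{i\xi}(z)\,dz=2^{2s-2}\Gamma(s+\tfrac{i\xi}2)\Gamma(s-\tfrac{i\xi}2).
$$
For $\operatorname{Re}s=1$ they give
$$
E_\Sigma\bigl\{\phi_\xi(U)e^{iNr}W^{s-b}\bigr\}=A\,\phi_\xi(\theta)\,2^{ps}\,\Gamma(s+\tfrac{i\xi}2)\Gamma(s-\tfrac{i\xi}2)R_N(s),
$$
where $A$ does not depend on $s$ or $\xi$. If $h_W$ is the density of $W$, Mellin inversion yields
$$
w^{1-b}h_W(w)\,E_\Sigma\{\phi_\xi(U)e^{iNr}\mid W=w\}=A\,\phi_\xi(\theta)\,G_N(\xi,w), \tag{11}
$$
where
$$
G_N(\xi,w)=\frac1{2\pi i}\int_{\operatorname{Re}s=1}\Gamma(s+\tfrac{i\xi}2)\Gamma(s-\tfrac{i\xi}2)R_N(s)(2^{-p}w)^{-s}\,ds .
$$
Both sides of (11) are continuous in $\xi$, so the exceptional null set of values of $w$ can be chosen independent of $\xi$.

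*Zeros of $G_N$.* Let $w$ range over a compact interval. On the line $s=-1/2+it$, Stirling's formula bounds the modulus of the $j$th factor of $R_N$ by
$$
CN^{-1/2}(1+|t|)^Ce^{-(-1)^j\pi t/2}.
$$
These exponentials cancel in pairs, leaving at most $e^{\pi|t|/2}$, while the product of the other two gamma factors is $O(e^{-\pi|t|})$. Moving the contour to this line gives, for $\xi\ne0$,
$$
G_N(\xi,w)=\sum_\pm\Gamma(\pm i\xi)\,R_N(\pm i\xi/2)\,(2^{-p}w)^{\mp i\xi/2}+O(N^{-1/2}).
$$
Put $L=(p-2)\log N$. Stirling's formula also gives $R_N(iz/L)\to e^{iz}$ locally uniformly in $z$. Therefore
$$
L^{-1}G_N(2z/L,w)\to\frac{\sin z}{z},
$$
uniformly in $w$ and locally uniformly in $z\ne0$.

Fix $l\ge0$. By Rouché's theorem, for large $N$ and each $k=1,\dots,l+1$, the function $G_N(\cdot,w)$ has exactly one zero $\xi_k(w)$ with $|L\xi_k/2-\pi k|<1$. These zeros are distinct, are continuous in $w$, and tend to $0$ uniformly.

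*Verification of Condition 2.* The map $\xi\mapsto\phi_\xi$ is bounded and pointwise holomorphic in the strip $|\operatorname{Im}\xi|<1/2$. It is therefore holomorphic there in the uniform norm. Its divided difference $\Phi_N(w,\cdot)$ at $\xi_1(w),\dots,\xi_{l+1}(w)$ thus converges uniformly to $\partial_\xi^l\phi_\xi|_{\xi=0}/l!$.

For continuous $\chi(w)$ of compact support, (11) shows that $\chi\Phi_Ne^{iNr}\in\mathcal N$. Consequently $\chi\,\partial^l_\xi\phi_\xi|_{\xi=0}\in\mathcal D$ for all $l$ and $y_0$.

By the Hahn–Banach and identity theorems, the closed span of these derivatives contains every $\phi_\xi$ in the strip. It therefore contains the functions (8), and hence all continuous compactly supported functions on $\mathbb H^2$. Finally, $\mathcal D$ is invariant under multiplication by $e^{\pm ir}$. The Stone–Weierstrass theorem gives Condition 2, and we take $V=V_1$ in Lemma 5. ∎

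## Appendix. Proof of Lemma 4

The function $e^\ell$ has exponentially decreasing tails. So its Fourier transform
$$
\int e^{F(x)}\,dx,\qquad F(x)=\ell(x)+i\xi x,
$$
is real analytic in $\xi$. It is nonzero at $\xi=0$ and its real zeros are symmetric, so it suffices to exclude zeros as $\xi\to+\infty$. Put $\gamma=0$ if $\psi=0$.

*The contour.* Let $x_+=\log(\xi/a)+i\pi/2$ and, if $b>0$, let $x_-=-\log(\xi/b)+i\pi/2$. Fix a small $\delta>0$ with $\gamma(\pi/2+\delta)<\pi/2$.

Deform the real line into a path containing the segment $x_++t(1-i)$, $|t|\le\delta$. The path continues to the right at height $\pi/2-\delta$ and to the left at height $\pi/2+\delta$. If $b>0$, it descends on the left along $x_-+t(1+i)$, $|t|\le\delta$, and continues to $-\infty$ at height $\pi/2-\delta$. The terms $ae^x$ and $be^{-x}$ justify the deformation at these ends.

If $b=0$, the path stays at height $\pi/2+\delta$ on the left. In that case integrability implies that either the smallest exponent is negative and the corresponding $w_j$ is positive, or all exponents are positive and $\nu>0$. Either way, $e^\ell$ decays exponentially as $\operatorname{Re}x\to-\infty$, uniformly for $0\le\operatorname{Im}x\le\pi/2+\delta$. So the deformation is valid, and the part with $\operatorname{Re}x\le0$ contributes $O(e^{-(\pi/2+\delta)\xi})$.

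*The horizontal parts.* On the remaining horizontal parts, with $v=ae^{\operatorname{Re}x}+be^{-\operatorname{Re}x}$,
$$
\operatorname{Re}F=-\xi\operatorname{Im}x-v\cos(\operatorname{Im}x)+o(\xi+v).
$$
We have $v\le\xi e^{-\delta}+o(1)$ at the upper height and $v\ge\xi e^\delta$ at the lower height. Since $e^{-\delta}\sin\delta<\delta<e^\delta\sin\delta$, all horizontal parts together contribute $O(e^{-(\pi/2+c)\xi})$ for some $c>0$.

*The saddles.* Locally uniformly in $u$,
$$
\frac{F(x_++u)-F(x_+)}\xi\to H(u)=-i(e^u-1-u),\qquad H(t(1-i))=-t^2+O(|t|^3).
$$
Also $F'(x_+)=O(\xi^\gamma)$. So $F$ has a nondegenerate critical point $x_+^*=x_++O(\xi^{\gamma-1})$, and $F(x_+^*)=F(x_+)+O(\xi^{2\gamma-1})$.

Translate the segment so that it passes through $x_+^*$. The short connecting pieces contribute an error of the same form as the horizontal parts. By Laplace's method, the integral over the translated segment is
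$$
I_+=(1-i)\sqrt{\pi/\xi}\;e^{F(x^*_+)}(1+o(1)).
$$
The contribution $I_-$ from $x_-$ is treated symmetrically. Hence
$$
\log|I_\pm|=-\frac{\pi\xi}2+\Bigl(\pm\nu-\frac12\Bigr)\log\xi-\operatorname{Re}\psi(x_\pm)+O(1+\xi^{2\gamma-1}).
$$
Each saddle contribution thus dominates the error terms.

In case (i) only $I_+$ is present. In case (ii),
$$
\log|I_+/I_-|=-(c_+a^{-\gamma}-c_-b^{-\gamma})\cos(\pi\gamma/2)\,\xi^\gamma+o(\xi^\gamma).
$$
In case (iii), $\log|I_+/I_-|=2\nu\log\xi+O(1)$. In each case one term dominates, so the transform is nonzero for large $\xi$. ∎
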